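# LOGARITHMICALLY MANY SLICES SUFFICE: SHARP FINITE CRAMÉR–WOLD THEOREMS FOR POINT CLOUDS AND MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to leading order, how many fixed one-dimensional marginals identify a point cloud or a Gaussian mixture. For measures on $\mathbb{R}^d$ with at most $M$ atoms, an explicit list of $\lfloor d\log_2(2M)\rfloor+1$ directions suffices, and no list of $(d-1)\lfloor\log_2(2M)\rfloor$ directions does. For mixtures of $m$ Gaussian laws, or of $m$ Student-$t$ laws, the optimal number is $(1+o(1))\frac{d(d+1)}{2}\log_2 m$ as $d,m\to\infty$. Earlier guarantees for such mixtures were linear in $m$. Random directions achieve both upper bounds within a factor of two. Consequently, quantile-token transformers are universal on compact classes of these mixtures, with only logarithmically more slices than a single elliptical law requires. The upper bounds follow from one inequality on coincidences among the values of low-degree polynomials.

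## 1 INTRODUCTION

This paper asks how many slices a quantile representation needs in order to lose no information. For a law $\mu$ on $\mathbb{R}^d$ and a vector $v\neq0$, let $\mu^v$ be the law of $\langle v,X\rangle$ with $X\sim\mu$. Directions $v_1,\dots,v_L$ *determine* a class $\mathcal K$ if

$$\mu,\nu\in\mathcal K\ \text{ and }\ \mu^{v_\ell}=\nu^{v_\ell}\text{ for all }\ell\quad\Longrightarrow\quad\mu=\nu. \tag{1}$$

We seek the least such $L$, with the directions fixed before the measures are chosen.

The question comes from the Quantile Transformer of Anonymous (2027), which turns each empirical measure into one token by sorting its projections. Property (1) underlies the universality of that architecture, and $L$ sets its cost. For $d\geq2$ its guarantee covers single elliptical laws, through a theorem of Fraiman et al. (2023), and larger classes are left open. Populations made of several subpopulations are the first case of interest. For them, known results would multiply the token length by the number of subpopulations. We show that the right multiplier is the logarithm of that number.

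**Related work.** Finite versions of the Cramér–Wold theorem go back to Rényi (1952) and Heppes (1956). In the plane, Matoušek et al. (2008) proved that almost any $L$ directions determine all sets of $2^{cL/\log L}$ points. They also proved that any $L$ directions confuse two sets of $O(1.82^L)$ points. This left open whether the threshold is exponential in $L$. In general dimension, Dym et al. (2025) showed that $M(d-1)+1$ sorted projections determine $M$-point clouds, and that $\Omega(d\log M)$ are necessary. Lester & Sørensen (2026) study the same count for point clouds. We have seen only an excerpt of that paper and have not compared its bounds with ours.

For mixtures of $m$ Gaussian or Student-$t$ laws, Fraiman et al. (2024) give determining lists whose length is of order $md^2$. Appendix A credits the techniques that we borrow.

**Contributions.** We place the directions on a polynomial curve, so that each mixture component becomes a univariate polynomial. A component can cancel in a slice only if its polynomial takes the same value there as another one. Our main inequality limits how often this can happen.

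- **C1.** Theorem 2.1 shows that, at suitable evaluation points, any $N$ distinct polynomials of degree below $D$ include one that shares its value at no more than $D\log_2N$ of the points.
- **C2.** Theorem 3.1 finds the number of slices for $M$-atom measures, including the leading constant as $d,M\to\infty$. In the plane it shows that the threshold of Matoušek et al. is exponential. Proposition 3.1 gives an exact decoder.
- **C3.** Theorem 4.1 finds the corresponding number for elliptical mixtures, and Theorem 4.2 deduces transformer universality on these classes.

## 2 PRELIMINARIES AND PROBLEM SETTING

**Notation.** Throughout, $d\geq2$, $[N]=\{1,\dots,N\}$ and $L_d=d(d+1)/2$. Vectors in $\mathbb{R}^N$ are multiplied entrywise. For a signed measure $\sigma$, the norm $\|\sigma\|_{\rm TV}$ is the mass of $|\sigma|$. "Almost every list" refers to Lebesgue measure on $(\mathbb{R}^d)^L$. Rescaling a direction does not affect (1), so this also covers independent uniform directions on the sphere.

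**Problem setting.** Given laws $\{P_\theta\}_{\theta\in\Theta}$ on $\mathbb{R}^d$, let $\mathrm{Mix}_m$ be the class of convex combinations of at most $m$ of them. We require no separation of the components and no lower bound on the weights.

**Assumption 2.1.** *There are a set $\mathcal G$ and a linearly independent family $\{Q_\lambda\}$ of laws on $\mathbb{R}$, indexed by a subset of $\mathcal G\times\mathbb{R}^q$, such that*
$$P_\theta^v=Q_{(g(\theta),\,p_\theta(v))}\qquad\text{for all }\theta\in\Theta,\ v\neq0 .$$
*Here $g(\theta)\in\mathcal G$, and $p_\theta:\mathbb{R}^d\to\mathbb{R}^q$ is a polynomial map.*

Linear independence is the usual identifiability condition for univariate mixtures (Yakowitz & Spragins, 1968). Point masses $\delta_x$ satisfy the assumption with $p_x(v)=\langle v,x\rangle$. Gaussians $\mathcal N(b,\Sigma)$ satisfy it with $p_{b,\Sigma}(v)=(\langle v,b\rangle,v^\top\Sigma v)$.

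### 2.1 SLICES ALONG A CURVE: AN ABSTRACT FRAMEWORK

**Step 1: counting coincidences.** Let $D\geq2$. Call real numbers $t_1,\dots,t_L$ *$D$-independent* if no $t_\ell$ is a root of a nonzero polynomial of degree less than $D$ over the field $\mathbb{Q}(t_j:j\neq\ell)$. Almost all tuples qualify. So do the positive $D$-th roots of $L$ distinct primes, because they generate a field of degree $D^L$ over $\mathbb{Q}$ (Besicovitch, 1940).

In a list of polynomials $f_1,\dots,f_N$, say that $f_u$ is *hidden at $\ell$* if $f_u(t_\ell)=f_w(t_\ell)$ for some $w\neq u$. The following result is proven in Appendix B.1.

**Theorem 2.1** (Coincidence inequality). *Let $t_1,\dots,t_L$ be $D$-independent, and let $f_1,\dots,f_N$ be distinct real polynomials of degree less than $D$. Then some $f_u$ is hidden at no more than $D\log_2N$ indices.*

The coefficients of the $f_u$ are arbitrary and may depend on the $t_\ell$. We also need a weighted form (proof in Appendix B.2).

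**Corollary 2.1.** *In the setting of Theorem 2.1, let $c_i$ count the indices $\ell$ such that $f_i(t_\ell)=f_j(t_\ell)$ for some $j<i$. For all $w_1\geq\dots\geq w_N\geq0$,*
$$\sum_i w_ic_i\leq D\sum_i w_i\log_2 i .$$

**Step 2: from polynomials to mixtures.** Call a nonzero curve $\gamma\in\mathbb{Q}[t]^d$ *$D$-identifying* if $\gamma$ and all the maps $p_\theta\circ\gamma$ have degree less than $D$, and $\theta\mapsto(g(\theta),p_\theta\circ\gamma)$ is injective. The next statement is proven in Appendix B.3.

**Proposition 2.1.** *Under Assumption 2.1, let $\gamma$ be $D$-identifying and let $t_1,\dots,t_L$ be $D$-independent. If $L>D\log_2(2m)$, then $\gamma(t_1),\dots,\gamma(t_L)$ determine $\mathrm{Mix}_m$.*

**Step 3: from the curve to random directions.** Coincidences are linear equations in the parameters. If such a system has only constant solutions for one list of directions, the same holds for almost every list. This gives the following result (proof in Appendix B.4).

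**Proposition 2.2.** *Let $\psi:\mathbb{R}^d\to\mathbb{R}^D$ be a polynomial map with linearly independent coordinates, and let $L>2D\log_2N_0$. Almost every list $v_1,\dots,v_L$ has the following property. For every $2\leq N\leq N_0$ and all fixed-point-free permutations $\pi_1,\dots,\pi_L$ of $[N]$, there is $U\subseteq[N]$ with $|U|\geq2$ such that every solution $x_1,\dots,x_N\in\mathbb{R}^D$ of*
$$\langle\psi(v_\ell),\,x_u-x_{\pi_\ell(u)}\rangle=0\qquad(u\in[N],\ \ell\in[L]) \tag{2}$$
*is constant on $U$.*

**Discussion.** Suppose that all $p_\theta$ have degree at most $k$, where $k\geq1$, and that the marginals along $L_0\geq2$ rational directions identify $\theta$. The Lagrange interpolation curve through these directions has degree below $L_0$, so it is $kL_0$-identifying. Hence $\lfloor kL_0\log_2(2m)\rfloor+1$ directions determine $\mathrm{Mix}_m$. A finite Cramér–Wold theorem for such a family therefore extends to its mixtures at logarithmic cost.

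## 3 THE CASE OF ATOMIC MEASURES OVER $\mathbb{R}^d$

Let $\mathcal A_M$ be the class of laws on $\mathbb{R}^d$ supported on at most $M$ points. With $\mathsf p_\ell$ the $\ell$-th prime, put

$$v_\ell=\big(1,\ \mathsf p_\ell^{1/d},\ \mathsf p_\ell^{2/d},\ \dots,\ \mathsf p_\ell^{(d-1)/d}\big). \tag{3}$$

**Theorem 3.1** (Number of slices for atomic measures).

*(a) If $L>d\log_2(2M)$, the directions (3) with $\ell\in[L]$ determine $\mathcal A_M$.*

*(b) If $L>2d\log_2(2M)$, almost every list of $L$ directions determines $\mathcal A_M$.*

*(c) If $L\leq(d-1)\lfloor\log_2(2M)\rfloor$, no list of $L$ directions determines even the equally weighted $M$-point empirical measures.*

The proof is in Appendix C.1. Part (c) is the known cube construction (Matoušek et al., 2008; Dym et al., 2025), included for comparison. Together, (a) and (c) show that the least number of slices is $(1+o(1))\,d\log_2M$ as $d,M\to\infty$. In the plane, the first $L$ directions of the sequence $(1,\sqrt2),(1,\sqrt3),(1,\sqrt5),\dots$ determine all measures with fewer than $2^{L/2-1}$ atoms.

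**Decoding.** With twice as many slices, the measure can be recovered by a direct procedure (proof in Appendix C.2).

**Proposition 3.1.** *Use the directions (3) with $L>2d\log_2(2M)$.*

*(a) All $\mu,\nu\in\mathcal A_M$ satisfy*
$$\frac1L\sum_{\ell}\|\mu^{v_\ell}-\nu^{v_\ell}\|_{\rm TV}\ \geq\ \Big(1-\frac{2d\log_2(2M)}{L}\Big)\|\mu-\nu\|_{\rm TV}.$$

*(b) Every $\mu\in\mathcal A_M$ can be computed from its $L$ marginals with $O(M^dL(d+\log M))$ exact arithmetic operations and comparisons, after precomputing one $d\times d$ inverse.*

**Computational complexity.** By Theorem 3.1(a), sorting gives a lossless permutation-invariant token of length about $Md\log_2(2M)$, in time $O(Md(d+\log M)\log M)$. Using $M(d-1)+1$ slices would make both quantities at least quadratic in $M$.

## 4 THE CASE OF ELLIPTICAL MIXTURES OVER $\mathbb{R}^d$

For each $g\in\mathcal G$, let $S_g$ be a spherically symmetric random vector in $\mathbb{R}^d$ with first coordinate $Z_g$. The components are now the laws $P_{g,b,\Sigma}$ of $b+\Sigma^{1/2}S_g$, where $b\in\mathbb{R}^d$ and $\Sigma\succ0$. The marginal along $v$ is the law of $\langle v,b\rangle+\sqrt{v^\top\Sigma v}\,Z_g$.

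**Assumption 4.1.** *The laws of $a+sZ_g$, indexed by $(g,a,s)\in\mathcal G\times\mathbb{R}\times(0,\infty)$, are linearly independent.*

This implies Assumption 2.1. It holds for Gaussians (Yakowitz & Spragins, 1968). It also holds for Student-$t$ laws whose degrees of freedom vary between components (Holzmann et al., 2006). The next theorem is proven in Appendix D.1.

**Theorem 4.1** (Number of slices for elliptical mixtures). *Suppose Assumption 4.1 holds.*

*(a) If $L>(L_d+1)\log_2(2m)$, some list of $L$ directions determines $\mathrm{Mix}_m$.*

*(b) If $L>2L_d\log_2(2m)$, almost every list of $L$ directions determines $\mathrm{Mix}_m$.*

*(c) If $L\leq(L_d-1)\lfloor\log_2(2m)\rfloor$, no list of $L$ directions determines $\mathrm{Mix}_m$.*

The least number of slices is thus $\Theta(d^2\log(2m))$ for all $d\geq2$ and $m\geq1$. Some restriction on the radial laws is necessary for a logarithmic bound (proof in Appendix D.2).

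**Proposition 4.1.** *For any $L$ directions, there are two distinct mixtures of at most $2L+2$ translated spherical laws, all with finite moments, that have the same $L$ marginals.*

**Target function approximation and universality.** Normalize the directions to unit length. Let $E_r(\mu)\in\mathbb{R}^{Lr}$ list the averages of the quantile function of each $\mu^{v_\ell}$ over $r$ equal cells of $(0,1)$, divided by $\sqrt{Lr}$. Write $\widehat{\boldsymbol\mu}_M$ for the sequence of empirical measures formed from $M$ independent samples of each entry of $\boldsymbol\mu$. The encoder acts on sequences entrywise.

**Theorem 4.2** (High-probability universality on mixtures). *Suppose Assumption 4.1 holds, and choose directions by Theorem 4.1(a) or (b). Let $\mathcal K\subseteq\mathrm{Mix}_m\cap\mathcal P_2(\mathbb{R}^d)$ be nonempty and $W_2$-compact, let $\varphi:\mathcal K^T\to\mathcal K^T$ be continuous, and let $\varepsilon,\delta>0$. There are $r$, $M_0$, a position-augmented softmax transformer $\mathcal T$, and decoders $\mathcal D_M$ from $\mathbb{R}^{Lr}$ to $M$-point empirical measures such that, for all $M\geq M_0$,*
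$$\sup_{\boldsymbol\mu\in\mathcal K^T}\mathbb{P}\Big(\max_{s\in[T]}W_2\big(\mathcal D_M(\mathcal T(E_r\widehat{\boldsymbol\mu}_M)_s),\ \varphi(\boldsymbol\mu)_s\big)>\varepsilon\Big)<\delta .$$

The proof, in Appendix D.3, adapts the net argument of Anonymous (2027). Its new input is Theorem 4.1.

**Computational complexity.** With $L=O(d^2\log(2m))$, encoding a sample takes $O(L(Md+M\log M+r))$ operations. No mixture is fitted and no transport problem is solved during encoding.

## 5 CONCLUSION, LIMITATIONS AND FUTURE WORK

For point masses and for the elliptical families above, passing from one component to $m$ components multiplies the required number of slices by about $\log_2(2m)$.

Three limitations remain.

1. Our results concern identifiability. They give no useful bound on the $W_2$-modulus of continuity of the inverse, and hence no sample-size rate in Theorem 4.2.
2. The decoder of Proposition 3.1 is polynomial in $M$ only for fixed $d$. The decoder in Theorem 4.2 searches a finite net.
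3. For fixed $d$ the optimal constant is not determined. In the plane, the exponential growth rate of the number of atoms that $L$ slices can determine lies between $\sqrt2$ and $1.82$.

## A ADDITIONAL RELATED LITERATURE

**Polynomial codes.** Theorem 2.1 is an expansion property of a real Reed–Solomon code. Attaching auxiliary polynomials to a codeword and counting monomials in them is the method of Guruswami et al. (2009) and Kalev & Ta-Shma (2022). In those constructions the auxiliary values are part of the code. Here they appear only in the proof. Bounding rank drops by the zeros of a determinant follows Guruswami & Kopparty (2016). Evaluation points of large degree over one another were used for a different purpose by Tamo et al. (2017).

Brakensiek et al. (2025) prove related list-recovery bounds for codes that are long compared with the lists. Our lists can be exponentially larger than the number of evaluation points. The passage from expansion to Proposition 3.1(a) is the argument of Berinde et al. (2008).

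**Generic directions.** Matoušek et al. (2008) already pass to a part of the coincidence pattern that has no nontrivial realization. Certifying a generic property by one special list of directions is also a tool of Lester & Sørensen (2026). Transfers of this kind from Reed–Solomon codes to other polynomial codes appear in Brakensiek et al. (2024).

**Other classes.** Vandermeulen (2026) studies identification of low-rank measures from one-dimensional projections.

## B OMITTED RESULTS IN SECTION 2

### B.1 The coincidence inequality (Theorem 2.1)

For each $\ell\in[L]$, define
$$F_\ell=\{y\in\mathbb{R}^N:\ y_u=y_w\text{ whenever }f_u(t_\ell)=f_w(t_\ell)\}.$$
This subspace contains the all-ones vector and is closed under entrywise products. Let $A_\ell$ be the set of $u$ such that $f_u$ is hidden at $\ell$. The points $t_\ell$ are distinct, since $D\geq2$.

**Lemma B.1.** *For each $j\in[L]$ there is $Y_j\in\mathbb{R}[t]^N$, with entries of degree less than $D$, such that $Y_j(t_\ell)\in F_\ell$ for every $\ell\neq j$, and the $N$ entries of $Y_j(t_j)$ are distinct.*

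*Proof.* Let $\mathbb K=\mathbb{Q}(t_\ell:\ell\neq j)$. For a vector $Y$ of polynomials of degree less than $D$, the conditions $Y(t_\ell)\in F_\ell$, $\ell\neq j$, form a homogeneous linear system over $\mathbb K$ in the coefficients of $Y$. Its real solutions are spanned by its solutions over $\mathbb K$.

The vector $(f_1,\dots,f_N)$ is a real solution with distinct entries. So for each pair $u\neq w$, the $\mathbb K$-solutions whose entries $u$ and $w$ coincide form a proper subspace. A vector space over an infinite field is not a finite union of proper subspaces. Hence some solution $Y_j\in\mathbb K[t]^N$ has distinct entries. The difference of two entries is a nonzero polynomial over $\mathbb K$ of degree less than $D$, so it does not vanish at $t_j$. ∎

*Proof of Theorem 2.1.* Suppose that every $f_u$ is hidden at $\kappa$ or more indices. We show that $N\geq2^{\kappa/D}$.

**Monomials.** For a vector $\alpha$ of $L$ nonnegative integers with sum $|\alpha|$, let $Y^\alpha=\prod_jY_j^{\alpha_j}\in\mathbb{R}[t]^N$. Its entries have degree at most $(D-1)|\alpha|$. Let $H_r$ be the rank of $\{Y^\alpha:|\alpha|\leq r\}$ over the field $\mathbb{R}(t)$. Then $H_0=1$ and $H_r\leq N$.

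Choose nested index sets $\mathcal I_0\subseteq\mathcal I_1\subseteq\cdots$ such that $\{Y^\alpha:\alpha\in\mathcal I_r\}$ is a basis drawn from this family. Every $\alpha\in\mathcal I_r\setminus\mathcal I_{r-1}$ has $|\alpha|=r$. With $h_0=1$ and $h_r=H_r-H_{r-1}$, put
$$T_r=\sum_{\alpha\in\mathcal I_r}|\alpha|=\sum_{i\leq r}i\,h_i .$$

**Losses at the evaluation points.** Choose $B_r\subseteq[N]$ of size $H_r$ such that the matrix $G_r(t)=(Y^\alpha(t)_u)_{u\in B_r,\,\alpha\in\mathcal I_r}$ has nonzero determinant. Define
$$e_{r,\ell}=\operatorname{corank}G_r(t_\ell)+\#\{\alpha\in\mathcal I_r:\alpha_\ell>0\}.$$
The polynomial $\det G_r$ has degree at most $(D-1)T_r$. It vanishes at $t_\ell$ to order at least $\operatorname{corank}G_r(t_\ell)$, since a constant change of basis makes that many columns divisible by $t-t_\ell$. Also, each $\alpha$ has at most $|\alpha|$ nonzero entries. Therefore
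$$\sum_{\ell}e_{r,\ell}\leq(D-1)T_r+T_r=D\,T_r. \tag{4}$$

Let $S_{r,\ell}\subseteq\mathbb{R}^N$ be the span of the vectors $Y^\alpha(t_\ell)$ with $\alpha\in\mathcal I_r$ and $\alpha_\ell=0$. Lemma B.1 and the definition of $e_{r,\ell}$ give
$$S_{r,\ell}\subseteq F_\ell,\qquad S_{r,\ell}|_{B_r}\text{ has codimension at most }e_{r,\ell}\text{ in }\mathbb{R}^{B_r}. \tag{5}$$

**Each hidden polynomial forces a loss.** We claim that
$$|A_\ell\cap B_r|\leq e_{r,\ell}+e_{r+1,\ell}. \tag{6}$$

Let $V$ be the span of all $Y^\alpha(t_\ell)$ with $|\alpha|\leq r+1$. Evaluation cannot increase rank, so $\dim V\leq H_{r+1}$. By (5), $V\cap F_\ell$ contains $S_{r+1,\ell}$, whose dimension is at least $H_{r+1}-e_{r+1,\ell}$. Hence
$$\dim V/(V\cap F_\ell)\leq e_{r+1,\ell}.$$

Now consider the linear map
$$S_{r,\ell}\to V/(V\cap F_\ell),\qquad y\mapsto y\cdot Y_\ell(t_\ell).$$
Let $y$ lie in its kernel, and let $u\in A_\ell$. Pick $w\neq u$ with $f_u(t_\ell)=f_w(t_\ell)$. Both $y$ and $y\cdot Y_\ell(t_\ell)$ lie in $F_\ell$, so
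$$y_u\big(Y_\ell(t_\ell)_u-Y_\ell(t_\ell)_w\big)=0 .$$
Lemma B.1 gives $y_u=0$. Thus every element of the kernel vanishes on $A_\ell$.

The rank of the map is therefore at least the dimension of $S_{r,\ell}|_{A_\ell\cap B_r}$. By (5), this dimension is at least $|A_\ell\cap B_r|-e_{r,\ell}$. The rank is also at most $e_{r+1,\ell}$, which proves (6).

**Summation.** Each $u\in B_r$ lies in at least $\kappa$ of the sets $A_\ell$. Summing (6) over $\ell$ and using (4) gives
$$\kappa H_r\leq D\,(T_r+T_{r+1})\qquad(r\geq0). \tag{7}$$

Let $h(z)=\sum_ih_iz^i$. This is a polynomial with nonnegative coefficients, $h(0)=1$ and $h(1)\leq N$. For $0<z<1$,
$$(1-z)\sum_{r\geq0}z^rH_r=h(z),\qquad(1-z)\sum_{r\geq0}z^rT_r=zh'(z),\qquad(1-z)\sum_{r\geq0}z^rT_{r+1}=h'(z).$$
So (7) implies $\kappa\,h(z)\leq D(1+z)h'(z)$. Integrating $h'/h$ over $(0,1)$ gives $N\geq h(1)\geq2^{\kappa/D}$. ∎

### B.2 The weighted inequality (Corollary 2.1)

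For a set of $n$ distinct polynomials of degree less than $D$, define its *defect* as
$$\sum_\ell\big(n-\#\{\text{values taken at }t_\ell\}\big).$$
Deleting one polynomial lowers the defect by exactly the number of indices at which it was hidden. By Theorem 2.1 and induction, the defect is at most $D\sum_{i\leq n}\log_2i$.

The defect of $\{f_1,\dots,f_n\}$ equals $\sum_{i\leq n}c_i$. Multiply the resulting inequality by $w_n-w_{n+1}\geq0$, where $w_{N+1}=0$, and sum over $n\in[N]$. ∎

### B.3 Mixtures along a curve (Proposition 2.1)

Each $\gamma(t_\ell)$ is nonzero, because $t_\ell$ is not a root of a nonzero rational polynomial of degree less than $D$.

Suppose two distinct members of $\mathrm{Mix}_m$ have equal marginals. Write their difference as $\sum_\theta a_\theta P_\theta$, with nonzero coefficients and at most $2m$ distinct parameters. Each marginal of this sum vanishes. By linear independence, for each $\ell$ every parameter in the sum shares its index $(g(\theta),p_\theta(\gamma(t_\ell)))$ with another parameter in the sum.

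Keep the parameters with one fixed value of $g$. Their polynomial maps $p_\theta\circ\gamma$ are distinct. For $c\in\mathbb{R}^q$ outside finitely many proper subspaces, the scalar polynomials $\langle c,p_\theta\circ\gamma\rangle$ are distinct as well. Each is hidden at all $L$ indices. Theorem 2.1 gives $L\leq D\log_2(2m)$, a contradiction. ∎

### B.4 Almost all directions (Proposition 2.2)

There are finitely many choices of $N$ and the permutations, so we fix one. An *arc of $U\subseteq[N]$* is a pair $(u,\ell)$ with $u,\pi_\ell(u)\in U$. Let $a(U)$ be the number of arcs. Call $U$ *rigid* for vectors $z_1,\dots,z_L\in\mathbb{R}^D$ if the equations $\langle z_\ell,x_u-x_{\pi_\ell(u)}\rangle=0$, taken over the arcs of $U$, force $x$ to be constant on $U$.

**A rigid set on the moment curve.** Choose a minimal nonempty $U$ with
$$a(U)>2D|U|\log_2|U| .$$
One exists because $a([N])=LN$. It has at least two elements because singletons have no arcs. Fix $D$-independent points $t_\ell$. We claim that $U$ is rigid for $z_\ell=(1,t_\ell,\dots,t_\ell^{D-1})$.

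Otherwise, take a nonconstant solution. Its level sets $U_1,\dots,U_n$, with $n\geq2$, partition $U$. Order them so that their sizes satisfy $w_1\geq\dots\geq w_n$. The values of the solution are the coefficient vectors of distinct polynomials $f_1,\dots,f_n$.

An arc with label $\ell$ between $U_i$ and $U_j$, where $j<i$, forces $f_i(t_\ell)=f_j(t_\ell)$. Charge this arc to $i$. For each label, at most $2w_i$ arcs have an endpoint in $U_i$. By Corollary 2.1 and the inequality $iw_i\leq|U|$, the number of arcs between different parts is at most
$$2\sum_iw_ic_i\leq2D\sum_iw_i\log_2i\leq2D\sum_iw_i\log_2\frac{|U|}{w_i}.$$
Minimality gives $a(U_i)\leq2Dw_i\log_2w_i$. Adding these bounds gives $a(U)\leq2D|U|\log_2|U|$, a contradiction.

**Transfer to $\psi$.** After one unknown $x_u$ is set to zero, rigidity says that a matrix linear in the $z_\ell$ has full column rank. It is therefore an open condition. It is also unchanged when one invertible matrix is applied to all the $z_\ell$.

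Choose $D$ points whose images under $\psi$ form a basis, and a polynomial curve $\gamma$ through them. The coordinates of $\psi\circ\gamma$ are linearly independent polynomials, so their Wronskian is nonzero at some point $\tau$. Hence there is an invertible matrix $R$ with
$$R\,\psi(\gamma(\tau+t))=(1,t,\dots,t^{D-1})+O(t^D)\qquad(t\to0).$$
As $\epsilon\to0$, it follows that
$$\operatorname{diag}(1,\epsilon^{-1},\dots,\epsilon^{1-D})\,R\,\psi(\gamma(\tau+\epsilon t_\ell))\longrightarrow(1,t_\ell,\dots,t_\ell^{D-1}).$$
So $U$ is rigid for the vectors $\psi(v_\ell)$ when $v_\ell=\gamma(\tau+\epsilon t_\ell)$ and $\epsilon>0$ is small. Some maximal minor of the system is thus a nonzero polynomial in $(v_1,\dots,v_L)$. Its zero set is null, and $U$ is rigid outside it. ∎

## C OMITTED RESULTS IN SECTION 3

### C.1 Number of slices for atomic measures (Theorem 3.1)

(a) The curve $(1,t,\dots,t^{d-1})$ is $d$-identifying for point masses. Apply Proposition 2.1 with $t_\ell=\mathsf p_\ell^{1/d}$.

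(b) Take a list given by Proposition 2.2 with $\psi(v)=v$ and $N_0=2M$. Suppose $\mu\neq\nu$ have equal marginals, and let $x_1,\dots,x_N$ be the distinct atoms of $\mu-\nu$. For each $\ell$, every nonempty level set of $u\mapsto\langle v_\ell,x_u\rangle$ has at least two elements. Let $\pi_\ell$ permute each level set cyclically. Then (2) holds, so two of the $x_u$ coincide, a contradiction.

(c) Let $s=\lfloor\log_2(2M)\rfloor$. Split the directions into $s$ groups of at most $d-1$. Choose $y_a$ orthogonal to group $a$, with $\|y_a\|=3^a$. The $2^s$ sums $\sum_{a\in I}y_a$, $I\subseteq[s]$, are distinct.

The sums with $|I|$ even and those with $|I|$ odd form two clouds of $2^{s-1}\leq M$ points. Adding or removing $a$ from $I$ is a bijection between them that preserves every projection in group $a$. Pad both clouds with the same $M-2^{s-1}$ points. ∎

### C.2 Stability and decoding (Proposition 3.1)

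Identify $x\in\mathbb{R}^d$ with the polynomial $\sum_ax_at^{a-1}$.

(a) Write $\mu-\nu=\sum_{i\leq N}\sigma_i\delta_{x_i}$ with distinct $x_i$, $N\leq2M$ and $|\sigma_1|\geq|\sigma_2|\geq\cdots$. Within a level set of a projection, the absolute value of the total weight is at least that of the first weight minus those of the later weights. Hence
$$\sum_\ell\|\mu^{v_\ell}-\nu^{v_\ell}\|_{\rm TV}\geq L\sum_i|\sigma_i|-2\sum_i|\sigma_i|c_i .$$
Apply Corollary 2.1 and use $i\leq2M$.

(b) Let $C$ be the set of $x$ such that $\langle v_\ell,x\rangle$ is an atom of $\mu^{v_\ell}$ for every $\ell$. It contains the support of $\mu$. If $C$ had $2M$ distinct elements, they would satisfy
$$\sum_ic_i\geq LM>2Md\log_2(2M),$$
contrary to Corollary 2.1 with unit weights. So $|C|<2M$.

The first $d$ directions form an invertible Vandermonde matrix. We find $C$ by trying the at most $M^d$ tuples of atoms in those slices and testing each resulting point against the other slices. Each test costs $O(L(d+\log M))$.

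By Theorem 2.1, some point of $C$ is alone in its level set in some slice. Its weight, possibly zero, can be read from that slice. Subtract its contribution from all marginals, delete it from $C$, and repeat. With the projections stored, this stage costs $O(M^2L)$. ∎

## D OMITTED RESULTS IN SECTION 4

### D.1 Number of slices for elliptical mixtures (Theorem 4.1)

(a) Put $e=\lfloor L_d/2\rfloor$ and $D=2e+1$, so that $L_d\leq D\leq L_d+1$. We need $\gamma\in\mathbb{Q}[t]^d$ of degree at most $e$ whose products $\gamma_i\gamma_j$, $i\leq j$, are linearly independent. For $d=2$ take $(1,t)$, and for $d=3$ take $(1,t,t^3)$.

For $d\geq4$ we use the maximal rank theorem for rational curves (Hirschowitz, 1981; Ballico & Ellia, 1987; Larson, 2017). It states that, for a general complex rational curve of degree $e\geq n$ in $\mathbb{P}^n$, $n\geq3$, restriction from forms of degree $k$ on $\mathbb{P}^n$ to binary forms of degree $ke$ is injective or surjective. Take $n=d-1$ and $k=2$. The source has dimension $L_d$ and the target has dimension $D\geq L_d$, so restriction is injective. This is a nonempty Zariski-open condition on the coefficients of $\gamma$, so it can be met with rational coefficients.

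For such a curve, the polynomial $\gamma^\top\Sigma\gamma$ determines $\Sigma$. The $\gamma_i$ are themselves independent, so $\langle\gamma,b\rangle$ determines $b$. Thus $\gamma$ is $D$-identifying, and Proposition 2.1 applies.

The cited theorem affects only the constant. The Lagrange curve through the $L_d$ vectors $\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$, $i<j$, is an explicit substitute with $D=2L_d-1$.

(b) Take a list of nonzero vectors given by Proposition 2.2, with $N_0=2m$ and $\psi(v)=vv^\top$ in the $L_d$-dimensional space of symmetric matrices. Suppose two distinct mixtures have equal marginals. As in Appendix B.3, there are $N\leq2m$ distinct pairs $(b_u,\Sigma_u)$ such that, for every $\ell$, each pair shares $(\langle v_\ell,b_u\rangle,v_\ell^\top\Sigma_uv_\ell)$ with another.

Let $\pi_\ell$ cycle the corresponding level sets, and let $U$ be the set from Proposition 2.2. The family $x_u=\Sigma_u$ solves (2), so $\Sigma_u$ is constant on $U$.

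Fix $w\in U$. The family $x_u=(b_u-b_w)(b_u-b_w)^\top$ also solves (2), and it vanishes at $w$. So $b_u=b_w$ on $U$. Since $|U|\geq2$, this contradicts distinctness.

(c) Let $s=\lfloor\log_2(2m)\rfloor$, and split the directions into $s$ groups of at most $L_d-1$. For group $a$, choose a symmetric matrix $R_a$ with $\|R_a\|=3^a$ and $v^\top R_av=0$ for every $v$ in the group. For small $\epsilon>0$, the matrices
$$\Sigma_I=\mathrm{Id}+\epsilon\sum_{a\in I}R_a,\qquad I\subseteq[s],$$
are distinct and positive definite.

Fix $g$. Form the uniform mixtures of the laws $P_{g,0,\Sigma_I}$ over even $|I|$ and over odd $|I|$. Each has $2^{s-1}\leq m$ components, and their $L$ marginals agree as in Appendix C.1(c). Along a direction for which all $v^\top\Sigma_Iv$ are distinct, their marginals differ by Assumption 4.1. So the mixtures are distinct. ∎

### D.2 Unrestricted radial laws (Proposition 4.1)

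Normalize the directions to unit length. For $\rho>0$, consider the $L\times(L+1)$ matrix with entries $\cos(\rho u\langle\mathbf e_1,v_\ell\rangle)$, where $\ell\in[L]$ and $u\in[L+1]$. On a small interval where its rank is maximal, it has a smooth nowhere-zero kernel vector. Multiplying by a bump function gives a kernel vector $(\chi_u(\rho))_u$ that is smooth, not identically zero, and compactly supported in $(0,\infty)$.

Let $q_u$ be the real radial Schwartz function with Fourier transform $\chi_u(\|\xi\|)$. Set
$$q(x)=\sum_u\big(q_u(x-u\mathbf e_1)+q_u(x+u\mathbf e_1)\big),\qquad\widehat q(\xi)=2\sum_u\chi_u(\|\xi\|)\cos(u\xi_1).$$
The transform vanishes on every line $\mathbb{R}v_\ell$, so $q$ has integral zero and zero marginals. It is not identically zero, because $d\geq2$ and the functions $\cos(u\xi_1)$ are linearly independent on every interval $[-\rho,\rho]$.

Splitting each $q_u$ into positive and negative parts writes $q$ as a difference of two nonnegative functions of equal, positive integral. After normalization, these are the required mixtures. ∎

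### D.3 Universality on mixtures (Theorem 4.2)

We use two known facts.

- Position-augmented softmax transformers uniformly approximate continuous maps $\mathcal U^T\to(\mathbb{R}^n)^T$ for compact $\mathcal U\subset\mathbb{R}^n$ (Anonymous, 2027, Corollary 2.1, based on Alberti et al., 2023).
- Empirical measures converge in $W_2$ in probability, uniformly over $W_2$-compact classes (Hallin et al., 2021, Corollary 1).

Let $\Phi(\mu)$ be the tuple of the $L$ quantile functions, with the root-mean-square $L^2$ norm. Both $\Phi$ and $E_r$ are 1-Lipschitz for $W_2$. By Theorem 4.1, $\Phi$ is injective on the compact set $\mathcal K$, so its inverse is uniformly continuous. Cell averaging is a contraction and converges strongly to the identity, hence uniformly on $\Phi(\mathcal K)$. So for every $\beta>0$ there is $\alpha(\beta)>0$ such that, for all large $r$ and all $\mu,\nu\in\mathcal K$,
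$$\|E_r\mu-E_r\nu\|\leq5\alpha(\beta)\quad\Longrightarrow\quad W_2(\mu,\nu)\leq\beta. \tag{8}$$

Give sequences the maximum metric. Put $\eta=\alpha(\varepsilon/2)$. Choose $\beta$ so that $\varphi$ maps $\beta$-close inputs to $\eta$-close outputs, and put $\alpha=\alpha(\beta)$. Fix $r$ large enough for both instances of (8).

**The transformer.** Let $\mathcal U$ be the closed $\alpha$-neighborhood of $E_r(\mathcal K)$. Let $\boldsymbol\mu^1,\dots,\boldsymbol\mu^J$ be an $\alpha$-net of $\mathcal K^T$. For $\mathbf z\in\mathcal U^T$, let $G(\mathbf z)$ be the average of the $E_r\varphi(\boldsymbol\mu^j)$ with weights proportional to
$$\big(3\alpha-\operatorname{dist}(\mathbf z,E_r\boldsymbol\mu^j)\big)_+ .$$
One of these distances is at most $2\alpha$, so $G$ is well defined and continuous. Choose $\mathcal T$ within $\eta$ of $G$ on $\mathcal U^T$.

**The decoder.** Fix a finite $\eta$-net $\mathcal N$ of $\mathcal K$. For all large $M$, assign to each $\nu\in\mathcal N$ an $M$-point empirical measure within $\varepsilon/2$ of it. Let $\mathcal D_M(y)$ be the measure assigned to the first $\nu\in\mathcal N$ that minimizes $\|E_r\nu-y\|$.

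**The error.** For large $M$, the probability that $\widehat{\boldsymbol\mu}_M$ is farther than $\alpha$ from $\boldsymbol\mu$ is at most $\delta/2$, uniformly in $\boldsymbol\mu$. Outside this event, $\mathbf z=E_r\widehat{\boldsymbol\mu}_M$ lies in $\mathcal U^T$. Every $j$ with positive weight has $E_r\boldsymbol\mu^j$ within $4\alpha$ of $E_r\boldsymbol\mu$, so $\boldsymbol\mu^j$ is within $\beta$ of $\boldsymbol\mu$ by (8).

Hence $G(\mathbf z)$ is within $\eta$ of $E_r\varphi(\boldsymbol\mu)$, and $\mathcal T(\mathbf z)$ is within $2\eta$ of it. The net point $\nu$ selected at position $s$ has $E_r\nu$ within $3\eta$ of $\mathcal T(\mathbf z)_s$, and therefore within $5\eta$ of $E_r\varphi(\boldsymbol\mu)_s$. By (8), $W_2(\nu,\varphi(\boldsymbol\mu)_s)\leq\varepsilon/2$. The decoded measure is within $\varepsilon/2$ of $\nu$, which completes the proof. ∎
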